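\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bp}{\bs{p}}
\newcommand{\bq}{\bs{q}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bbeta}{\bs{\beta}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}
\allowdisplaybreaks

\begin{document}

\title{Minimax variance and optimal callback design for inequality measures under nonignorable nonresponse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
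\noindent
Callback data allow inequality measures to be estimated when the decision to respond depends on income. We determine the exact worst-case cost of this correction in Alho's logistic model, for quantiles, the Theil index and the Gini index of incomes with a smooth positive density on a compact interval. Every household is assumed to be at least as responsive as a baseline household, and the calls made to any one household may have a combined baseline success probability of at most $\eta$. The number and strengths of the calls are otherwise free and may be chosen adaptively. Over all such designs and all estimators, the minimax ratio of the asymptotic variance to the full-data variance is an explicit number $\kappa(\eta)$. It is the same for all three measures and all continuous bases of the response model. It equals about $14$ at $\eta=1/2$, and it is asymptotic to $(12\phi^2/5)\eta^{-3}$ as $\eta\to0$, where $\phi$ is the golden ratio. The full-likelihood estimator of Wang, Wang, Yu and Li is minimax for every fixed schedule, and it approaches $\kappa(\eta)$ when many weak calls are followed by one strong call. At every $\eta$, two calls with strengths in the ratio $1:3$ have a smaller minimax variance than any fixed sequence of calls of nonincreasing strength with the same combined success probability.
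\end{abstract}

\section{Introduction}
\label{sec1}

Published figures on income inequality come largely from household surveys. Write $F$ for the distribution of household income $Y$. The usual summaries, such as quantiles, the Theil index and the Gini index, are functionals $\theta(F)$ \citep{Cowell2011}. When the willingness to take part in a survey varies with income, the incomes of the respondents do not determine $F$. A record of the call at which each household responded can supply what is missing.

Suppose that up to $m\ge2$ calls are made. Let $D=j$ for a household that responds at call $j$, and let $D=m+1$ for one that does not respond, in which case $Y$ is not recorded. The model of \citet{Alho1990} places no restriction on $F$ and specifies
\begin{equation}
\label{Alho}
\pi_j(y)=\Pr(D=j\mid Y=y,\,D\ge j)=\expit\{\alpha_j+\bbeta^\top\bq(y)\},\qquad j=1,\ldots,m,
\end{equation}
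where $\expit(x)=e^x/(1+e^x)$ and $\bq$ is a known vector of basis functions. Estimation of a mean in this model and its variants was studied by \citet{Alho1990}, \citet{Kim2014}, \citet{Qin2014} and \citet{Guan2018}. \citet{Wang2026a} obtained the limiting distributions of the full-likelihood estimators of inequality measures, and \citet{Wang2026b} developed a two-sample test. In the simulations of \citet{Wang2026a}, which have response rates between 62\% and 74\%, the estimators come fairly close to the benchmark computed from all $N$ incomes. One would like to know how close they come in general, and how much could be gained from a better estimator, from further calls, or from a different plan for the fieldwork.

Earlier work addresses parts of this question. \citet{Miao2021} derived the efficiency bound at a given response mechanism in a larger model with an unrestricted odds ratio function. \citet{Bucker2026} examined the cost of weak identification when a shadow variable is used in place of callbacks. The design of follow-up samples has been studied from \citet{Hansen1946} to \citet{Noonan2022}, in settings where the units selected for follow-up do provide their values.

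The closest calculations come from removal sampling of animal populations. For a constant capture probability, \citet{Moran1951} and \citet{Zippin1956} gave the variance of the estimated population size. Their formula is a special case of the quantity $1/J(\bp)$ defined below, and it already grows as the inverse cube of the fraction caught. \citet{Huggins1997} introduced covariates into removal models, and \citet{Lloyd1998} compared removal with other sampling schemes.

We know of no result that bounds the variance in model~\eqref{Alho} uniformly over income distributions and response slopes, or that optimizes it over callback designs. The two problems have different difficulties. The variance formula of \citet{Wang2026a} involves the inverse of a matrix whose order grows with $m$. The class of designs is infinite-dimensional, and it includes responsive designs in which the next call depends on the incomes already collected.

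We solve both problems for incomes with a smooth positive density on a compact interval and a continuous basis $\bq$. The strength of a call is its success probability for a baseline household, and all households are at least as responsive as this baseline. The results are as follows.

\begin{itemize}
\item[(a)] For a fixed schedule of strengths $\bp$, the worst-case ratio of the asymptotic variance of the full-likelihood estimator to the full-data variance is an elementary function $K(\bp)$. No estimator has a smaller worst case. The worst case is approached under ignorable nonresponse.

\item[(b)] Among schedules whose combined baseline success probability is at most $\eta$, the infimum of $K(\bp)$ is an explicit number $\kappa(\eta)$. As $\eta\to0$, we have $\kappa(\eta)\sim(12\phi^2/5)\eta^{-3}$ with $\phi=(1+\sqrt5)/2$. With known response probabilities the ratio would be at most $1/\eta$.

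\item[(c)] Under the same limit for each household, $\kappa(\eta)$ is also the minimax value over all randomized and adaptive calling protocols, even if the strengths are known and the number of calls grows with $N$. We also find the exact local minimax value at each $F$ near ignorable response.

\item[(d)] At every $\eta$, a schedule of the form $(p,3p)$ has a smaller value of $K$ than all nonincreasing schedules with the same combined success probability, however long.
\end{itemize}

Section~\ref{sec2} treats a fixed schedule. Section~\ref{sec3} finds the best schedules and states the minimax theorem. Section~\ref{sec4} gives numerical values, and Section~\ref{sec5} discusses the scope of the results. The regularity conditions are in Appendix~\ref{appA} and the proofs are in Appendix~\ref{appB}.

\section{Semiparametric variance bounds for inequality measures}
\label{sec2}

\subsection{Variance of the full-likelihood estimator}

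Let $\cY\subset(0,\infty)$ be a compact interval, and let $\cF$ be the class of distributions with a positive, continuously differentiable density $f$ on $\cY$. Put $\mu=\E(Y)$. The $\tau$th quantile, the Theil index and the Gini index have the influence functions
\begin{equation}
\label{xi}
\begin{gathered}
\xi(y)=\frac{\tau-I(y\le\theta)}{f(\theta)},\qquad
\xi(y)=\frac{y}{\mu}\Big(\log\frac y\mu-\theta-1\Big)+1,\\
\xi(y)=\frac{2\E\{\max(y,Y)\}-(1+\theta)(y+\mu)}{\mu},
\end{gathered}
\end{equation}
respectively, where $\theta=\theta(F)$. If all incomes were observed, the plug-in estimator would have asymptotic variance $\sigma_0^2=\sigma_0^2(F)=\E\{\xi(Y)^2\}$. This is positive, because the first function is not constant and the other two are strictly convex. We omit the argument $Y$ inside expectations from now on.

Define
\[
U_j(y)=\prod_{i=1}^j\{1-\pi_i(y)\},\qquad \rho_j(y)=\pi_j(y)U_{j-1}(y),\qquad \rho(y)=1-U_m(y),
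\]
with $U_0=1$. The full-likelihood estimator is $\hat\theta=\theta(\hat F)$, where $\hat F$ is obtained by maximizing
\[
\prod_{i:D_i\le m}\rho_{D_i}(Y_i)\,dF(Y_i)\ \prod_{i:D_i=m+1}\int U_m\,dF
\]
over $(\bs\alpha,\bbeta)$ and over distributions supported on the observed incomes. \citet{Wang2026a} proved that $N^{1/2}\{\hat\theta-\theta(F)\}$ converges in distribution to $\mathcal N(0,\sigma^2)$, with $\sigma^2$ given by \eqref{sigma} in Appendix~\ref{appA}. We first rewrite their matrix formula as a minimum.

\begin{lemma}
\label{lem1}
Under Conditions C1--C3 and model~\eqref{Alho},
\begin{equation}
\label{variational}
\sigma^2=\sigma_0^2+\min\E\Big(\sum_{j=1}^m b_j^2\pi_jU_j\Big),
\end{equation}
where the minimum is over $b_1,\ldots,b_m\in L^2(F)$ such that
\begin{equation}
\label{constraints}
\xi-\sum_{j=1}^m b_j\pi_j\ \text{is constant},\qquad
\E(b_j\pi_jU_j)=0\ \text{for all }j,\qquad
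\E\Big(\bq\sum_{j=1}^m b_j\pi_jU_j\Big)=\bs0 .
\end{equation}
\end{lemma}

The proof shows that \eqref{constraints} describes all gradients of $\theta(F)$ in the observed-data model. Hence $\sigma^2$ is the semiparametric efficiency bound \citep[Chapter~25]{vdV1998}, as one expects of a full-likelihood method. The use of the lemma here is that every feasible choice of the $b_j$ gives an upper bound on $\sigma^2$.

\subsection{The worst case for a fixed schedule}

A \emph{schedule} is a vector $\bp=(p_1,\ldots,p_m)\in(0,1)^m$. For a schedule, put $u_0=1$ and
\[
u_j=\prod_{i=1}^j(1-p_i),\qquad \eta(\bp)=1-u_m,\qquad S(\bp)=\sum_{j=1}^m p_j,\qquad A(\bp)=\sum_{j=1}^m p_ju_j .
\]
Because $p_j/u_j=1/u_j-1/u_{j-1}$, every real $c$ satisfies
\begin{equation}
\label{Jc}
J(\bp;c):=\sum_{j=1}^m\frac{p_j}{u_j}(1-cu_j)^2=\frac{\eta(\bp)}{1-\eta(\bp)}-2cS(\bp)+c^2A(\bp).
\end{equation}
The minimum over $c$ occurs at $c=S(\bp)/A(\bp)$, and it is positive when $m\ge2$. For $m\ge2$ we set
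\begin{equation}
\label{JK}
J(\bp)=\min_cJ(\bp;c)=\frac{\eta(\bp)}{1-\eta(\bp)}-\frac{S(\bp)^2}{A(\bp)},\qquad K(\bp)=1+\frac1{J(\bp)} .
\end{equation}
When all $p_j$ are equal, $N/J(\bp)$ is the variance of \citet{Moran1951} and \citet{Zippin1956} for a population of size $N$.

Let $\cQ\subset L^2(F)$ be the span of the components of $\bq-\E(\bq)$. Write $\xi=\xi_1+\xi_2$, where $\xi_1$ is the projection of $\xi$ on $\cQ$. Then $R^2=R^2(F)=\E(\xi_1^2)/\sigma_0^2$ is the squared multiple correlation between $\xi(Y)$ and $\bq(Y)$.

\begin{theorem}
\label{thm1}
Assume Conditions C1--C3 and model~\eqref{Alho}, and let $\bp$ be a schedule of length $m\ge2$.
\begin{itemize}
\item[(a)] If $\pi_j(y)\ge p_j$ for all $j$ and all $y\in\cY$, then $\sigma^2/\sigma_0^2\le K(\bp)$.
\item[(b)] If $\pi_j(y)=p_j$ for all $j$ and all $y\in\cY$, then
\[
\frac{\sigma^2}{\sigma_0^2}=\frac{1-R^2}{\eta(\bp)}+R^2K(\bp).
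\]
\item[(c)] We have $\sup_{F\in\cF}R^2(F)=1$. Thus the constant in (a) is sharp for each basis $\bq$ and each of the three measures.
\end{itemize}
\end{theorem}

Part (b) separates two costs. The component of $\xi$ that is uncorrelated with $\bq$ suffers only from the loss of observations. The component in $\cQ$ must also be distinguished from a response slope, and this raises its factor from $1/\eta(\bp)$ to $K(\bp)$. Part (a) shows that the factor never exceeds $K(\bp)$, whatever the slope and however many basis functions are fitted.

\section{Optimal design of callbacks}
\label{sec3}

\subsection{Optimal schedules}

Fix $\eta\in(0,1)$ and put $u=1-\eta$. The equation
\begin{equation}
\label{root}
\frac{(v-u)^2}{v}-2(1-v)-(u+v)\log v=0
\end{equation}
has exactly one root $v$ in $(u,1)$, as we verify in Appendix~\ref{appB}. Define
\begin{equation}
\label{kappa}
c_*=\frac2{u+v},\qquad J_*=\frac\eta u-c_*\Big(1-\frac uv-\log v\Big),\qquad \kappa(\eta)=1+\frac1{J_*}.
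\end{equation}
For $m\ge2$, let $\bp^{(m)}$ be the schedule
\begin{equation}
\label{pm}
p_1=\cdots=p_{m-1}=1-v^{1/(m-1)},\qquad p_m=1-u/v .
\end{equation}
Its first $m-1$ calls bring the baseline nonresponse rate down to $v$, and its last call brings it to $u$.

\begin{theorem}
\label{thm2}
Let $\eta\in(0,1)$.
\begin{itemize}
\item[(a)] We have $J_*>0$, and $J(\bp;c_*)\le J_*$ for every schedule with $\eta(\bp)\le\eta$. In particular, $K(\bp)\ge\kappa(\eta)$ for every such schedule of length at least two.
\item[(b)] We have $\eta(\bp^{(m)})=\eta$, and $K(\bp^{(m)})\to\kappa(\eta)$ as $m\to\infty$.
\item[(c)] We have $\kappa(\eta)\ge1+(1-\eta)(2-\eta)^2/\eta^3$. As $\eta\to0$,
\[
\eta^3\kappa(\eta)\to\frac{12\phi^2}5\approx6.28,\qquad \frac{v-u}\eta\to\frac1\phi\approx0.618 .
\]
\end{itemize}
\end{theorem}

The ratio $(v-u)/\eta$ is the share of the baseline respondents who are obtained at the last call. Theorem~\ref{thm2} also gives a lower bound at nonignorable mechanisms. Let $\bs\pi(y)=(\pi_1(y),\ldots,\pi_m(y))$ and
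\[
w(y)=A\{\bs\pi(y)\}/S\{\bs\pi(y)\}\in[1-\rho(y),\,1].
\]
Let $\widetilde\cQ$ be the space of functions $w\cdot(t_0+\bs t^\top\bq)$ that have mean zero. Define $\widetilde R^2$ in the same way as $R^2$, with $\widetilde\cQ$ in place of $\cQ$. The two coincide when $\bbeta=\bs0$.

\begin{corollary}
\label{cor1}
Assume Conditions C1--C3 and model~\eqref{Alho}, with any $m\ge2$ and any $\bbeta$. If $\rho(y)\le\eta<1$ on $\cY$, then
\[
\sigma^2/\sigma_0^2\ge1+\widetilde R^2\{\kappa(\eta)-1\}.
\]
\end{corollary}

\subsection{Two calls compared with many}

Schedule \eqref{pm} saves its strongest call for the end. If the same kind of call is simply repeated, one would expect the strengths to stay constant or to decline. The next result shows that no amount of such repetition matches two calls of suitable strengths.

\begin{proposition}
\label{prop1}
Let $\eta\in(0,1)$. The infimum of $K(\bp)$ over all $m\ge2$ and all schedules with $p_1\ge\cdots\ge p_m$ and $\eta(\bp)=\eta$ is
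\[
\kappa_\downarrow(\eta)=1+\Big\{\frac\eta{1-\eta}-\frac{\log^2(1-\eta)}\eta\Big\}^{-1}.
\]
If $p=\{2-(4-3\eta)^{1/2}\}/3$, then the schedule $(p,3p)$ has combined success probability $\eta$, and
\[
K(p,3p)=1+\frac{(1-\eta)(4-9p)}{27p^3}<\kappa_\downarrow(\eta).
\]
As $\eta\to0$, we have $\eta^3K(p,3p)\to256/27$ and $\eta^3\kappa_\downarrow(\eta)\to12$.
\end{proposition}

\subsection{Minimax variance over adaptive protocols}
\label{sec33}

We now let both the estimator and the fieldwork vary. A \emph{population} is a pair $P=(F,\gamma)$, where $F\in\cF$ and $\gamma(y)=\beta_0+\bbeta^\top\bq(y)$ is nonnegative on $\cY$. Denote the class of populations by $\cP$. The $N$ incomes are drawn independently from $F$. Given the incomes and the past, a call of strength $p\in(0,1)$ to a household with income $y$ that has not yet responded succeeds with probability
\[
\expit\{\logit(p)+\gamma(y)\}.
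\]
A successful call reveals $y$. If every household is called according to one schedule $\bp$, this is model~\eqref{Alho} with $\pi_j\ge p_j$. Conversely, every instance of \eqref{Alho} on $\cY$ arises in this way, with $p_j=\min_y\pi_j(y)$.

A \emph{protocol} makes one call at a time. At each step it either stops, or selects a household that has not responded together with a strength. The choice is a measurable function of an independent random seed and of all earlier outcomes, including the incomes reported. The total number of steps has a finite bound, which may depend on $N$ in any way. We speak of an \emph{$\eta$-protocol} if, for every sequence of outcomes, the strengths used on each household satisfy $\prod_j(1-p_j)\ge1-\eta$. Random subsampling of nonrespondents and fieldwork revised from wave to wave are both allowed.

A \emph{procedure} specifies for each $N$ an $\eta$-protocol and an estimator $T_N$. The estimator may use the whole record, including the seed and the strengths. The asymptotic risk of a procedure is
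\[
\mathcal V(P)=\lim_{L\to\infty}\limsup_{N\to\infty}\E_P\min\big[N\{T_N-\theta(F)\}^2,\,L^2\big].
\]
It equals the asymptotic variance whenever $N^{1/2}\{T_N-\theta(F)\}$ has a centered normal limit. For $\mathcal A\subset\cP$, put
\[
\mathcal M_\eta(\mathcal A)=\inf_{\text{procedures}}\ \sup_{P=(F,\gamma)\in\mathcal A}\frac{\mathcal V(P)}{\sigma_0^2(F)} .
\]
Finally, let $\cP_\epsilon(F)$ consist of the populations $(\tilde F,\gamma)\in\cP$ with $|\tilde f/f-1|\le\epsilon$ and $\gamma\le\epsilon$ on $\cY$. The following theorem is our main result.

\begin{theorem}
\label{thm3}
Assume Conditions C1--C3, and let $\eta\in(0,1)$.
\begin{itemize}
\item[(a)] The minimax variance ratio is
\[
\mathcal M_\eta(\cP)=\kappa(\eta).
\]
\item[(b)] For every $F\in\cF$,
\[
\lim_{\epsilon\downarrow0}\mathcal M_\eta\{\cP_\epsilon(F)\}=\frac{1-R^2(F)}\eta+R^2(F)\,\kappa(\eta).
\]
\item[(c)] If all households are called according to a fixed schedule $\bp$ of length $m\ge2$, then
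\[
\inf_{(T_N)}\ \sup_{P\in\cP}\frac{\mathcal V(P)}{\sigma_0^2(F)}=K(\bp).
\]
\end{itemize}
The full-likelihood estimator attains the value in (c). With the schedule $\bp^{(m)}$, it approaches the values in (a) and (b) as $m\to\infty$.
\end{theorem}

The lower bounds do not require the estimators to be regular. The full-likelihood estimator does not use the values of the strengths, and the schedules $\bp^{(m)}$ do not depend on the data or on $F$, $\bq$ or $\theta$. Therefore neither adaptation nor knowledge of the strengths reduces the minimax value.

The lower bound rests on the fact that one constant $c_*$ serves all schedules in Theorem~\ref{thm2}(a). This yields a single one-dimensional submodel that is hard for every protocol. Dual certificates of this kind are classical in optimal design \citep{Elfving1952}. \citet{Armstrong2022} used a common least favorable submodel to rule out gains from adaptive treatment assignment, and we follow the same plan. Here each household may be revisited many times, in between calls to other households. We deal with this by a conditioning argument and a truncated form of the van Trees inequality \citep{Gill1995}.

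\section{Numerical illustration}
\label{sec4}

Table~\ref{tab1} evaluates the formulas of Section~\ref{sec3}. At $\eta=0.9$ the correction costs little. At $\eta=0.5$, no procedure can guarantee more precision than a complete sample of about $N/14$ households provides, although at least half of the households are expected to respond. At the rates shown, an unlimited number of calls improves on the schedule $(p,3p)$ by a factor of at most about $1.5$.

\begin{table}[ht]
\centering
\caption{Minimax variance ratios and the optimal design, to three significant digits.}
\label{tab1}
\begin{tabular}{c cccc cc}
\toprule
$\eta$ & $1/\eta$ & $\kappa(\eta)$ & $K(p,3p)$ & $\kappa_\downarrow(\eta)$ & $v$ & $(v-u)/\eta$\\
\midrule
0.9 & 1.11 & 1.19 & 1.22 & 1.32 & 0.611 & 0.568\\
0.7 & 1.43 & 2.97 & 3.67 & 4.81 & 0.708 & 0.584\\
0.5 & 2.00 & 14.0 & 19.7 & 26.6 & 0.798 & 0.596\\
0.3 & 3.33 & 115 & 169 & 222 & 0.882 & 0.606\\
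0.1 & 10.0 & 5060 & 7590 & 9740 & 0.961 & 0.614\\
\bottomrule
\end{tabular}
\end{table}

Large ratios also occur at familiar distributions. Take $q(y)=\log y$ and let $\theta$ be the median of a truncated lognormal distribution. As the truncation is removed, $R^2$ tends to $2/\pi$, the squared correlation between a centered normal variable and its sign. At $\eta=0.5$, the value in Theorem~\ref{thm3}(b) then tends to about $9.7$.

In the Consumer Expenditure Survey sample analyzed by \citet{Wang2026a}, $N=10{,}273$, and the three response categories contain 6.75\%, 11.10\% and 27.61\% of the households. The schedule with these baseline proportions is $\bp\approx(0.0675,\,0.119,\,0.336)$, with $\eta=0.4546$. It has $K(\bp)\approx26.3$, while $\kappa(\eta)\approx21.3$. The corresponding complete samples have about $390$ and $480$ households, against $4{,}670$ respondents. These figures are worst cases for a survey with this baseline schedule. They are not estimates of the variances at the fitted model, which has a nonzero slope.

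\section{Concluding remarks}
\label{sec5}

Under Conditions C1--C3, the worst-case asymptotic variance of the estimators of \citet{Wang2026a} cannot be reduced by a change of estimator. A change of design can reduce it to $\kappa(\eta)$ times the full-data variance and no further. Beyond that point the attainable response probability itself has to rise. When this probability is small, doubling it divides the minimax variance by about eight.

The results have three limitations. First, the design constraint is a limit on the response probability that can be reached for each household. A constraint on total cost is a different problem, although our lower bound applies to it whenever such a limit also holds. Second, the calculation uses the logistic link and a common slope across calls. The case for a strong final call depends on these assumptions remaining valid for that call. Third, the upper bounds need response probabilities bounded away from zero, so they do not cover unbounded incomes whose response probability vanishes in the tail. It would also be useful to find the exactly optimal schedule for a prescribed number of calls.

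\appendix

\section{Form of $\sigma^2$ and regularity conditions}
\label{appA}

We use the following conditions.
\begin{itemize}
\item[C1.] The set $\cY\subset(0,\infty)$ is a compact interval of positive length. The function $\bq=(q_1,\ldots,q_d)^\top$, $d\ge1$, is continuous on $\cY$, and $1,q_1,\ldots,q_d$ are linearly independent there.
\item[C2.] The income distribution belongs to $\cF$.
\item[C3.] The measure $\theta$ is the quantile at a level $\tau\in(0,1)$, the Theil index $\E\{(Y/\mu)\log(Y/\mu)\}$, or the Gini index $\E\{\max(Y,Y')\}/\mu-1$, where $Y'$ is an independent copy of $Y$.
\end{itemize}

Let $\bs\omega=(\bs\alpha^\top,\bbeta^\top)^\top$, $\Delta=I(D\le m)$ and $\bar\rho=\E(\rho)$. Let $\bs a_j(y)$ be the gradient of $\alpha_j+\bbeta^\top\bq(y)$ with respect to $\bs\omega$. The gradient of $\rho$ is then $\dot{\bs\rho}=(1-\rho)\sum_j\pi_j\bs a_j$. Define
\[
H(\bs\omega,\zeta,\lambda)=\sum_{j=1}^mI(D=j)\log\rho_j(Y)-\Delta\log[1+\lambda\{\rho(Y)-\zeta\}]+(1-\Delta)\log(1-\zeta).
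\]
Let $\bs V$ be minus the expected Hessian of $H$ at the true $\bs\omega$, with $\zeta=\bar\rho$ and $\lambda=1/\bar\rho$. Put
\[
\bs e=\E\Big\{\frac\xi\rho\,(-\dot{\bs\rho}^\top,\,1,\,\bar\rho^2)^\top\Big\},\qquad
\bs M=\begin{pmatrix}\bs0&\bs0&\bs0\\ \bs0^\top&2(1-\bar\rho)^{-1}&-\bar\rho\\ \bs0^\top&-\bar\rho&0\end{pmatrix}.
\]
Theorems 2--4 of \citet{Wang2026a} state that $N^{1/2}\{\hat\theta-\theta(F)\}$ is asymptotically normal with mean zero and variance
\begin{equation}
\label{sigma}
\sigma^2=\E(\xi^2/\rho)+\bs e^\top(\bs V^{-1}+\bs V^{-1}\bs M\bs V^{-1})\bs e .
\end{equation}
Their hypotheses are linear independence of the basis, $0<\bar\rho<1$, finiteness of certain moments, an integrable local bound on the third derivatives of $H$, a positive and continuously differentiable density near the quantile, and nonsingularity of $\bs V$. Under C1--C3, both $\bq$ and $\xi$ are bounded, and each $\pi_j$ is bounded away from $0$ and $1$. All the hypotheses except the last are therefore immediate, and the last is proved below. This limit theorem is used only for the attainment statements. The lower bounds in Theorem~\ref{thm3} do not depend on it.

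\section{Proofs}
\label{appB}

\subsection{Proof of Lemma~\ref{lem1}}

Let $W_j=I(D=j)-\pi_j(Y)I(D\ge j)$. Given $Y$, these are martingale differences with $\E(W_j^2\mid Y)=\pi_jU_j$. Hence $1,W_1,\ldots,W_m$ form a conditionally orthogonal basis for the functions of $D$. The score for $\bs\omega$ in the law of $D$ given $Y$ is $\bs s=\sum_j\bs a_jW_j$. The score in the law of $D$ given $(Y,\Delta)$ is $\bs s_c=\Delta(\bs s-\dot{\bs\rho}/\rho)$.

Put $\bs C=\E(\bs s_c\bs s_c^\top)$, $\bs r=\E(\dot{\bs\rho}/\rho)$ and $\Lambda=\E(1/\rho)>1$. When $\lambda\zeta=1$, the function $H$ is the conditional log-likelihood plus a term free of $\bs\omega$. This gives the first block of $\bs V$, and direct differentiation gives the others:
\[
\bs V=\begin{pmatrix}
\bs C&\bs r&\bar\rho^2\bs r\\
\bs r^\top&(1-\bar\rho)^{-1}-\Lambda&-\bar\rho^2\Lambda\\
\bar\rho^2\bs r^\top&-\bar\rho^2\Lambda&\bar\rho^3-\bar\rho^4\Lambda
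\end{pmatrix}.
\]
Consider the system $\bs V\bx=\bs e$, with $\bx=(\bx_1^\top,x_2,x_3)^\top$, and put $k=x_2+\bar\rho^2x_3$. Comparison of the last two rows gives $x_2=(1-\bar\rho)k$ and $x_3=k/\bar\rho$. The system reduces to
\begin{equation}
\label{system}
\bs C\bx_1+k\bs r=-\E(\xi\dot{\bs\rho}/\rho),\qquad \bs r^\top\bx_1-(\Lambda-1)k=\E(\xi/\rho).
\end{equation}

\emph{Nonsingularity of $\bs V$.} If $\bs V\bx=\bs0$, the same reduction applies with zero right-hand sides, and it yields $\bx_1^\top\bs C\bx_1+(\Lambda-1)k^2=0$. Thus $k=0$, $\bs r^\top\bx_1=0$, and $\bx_1^\top\bs s_c=0$ almost surely. Put $t_j(y)=\bx_1^\top\bs a_j(y)$. The value of $\bx_1^\top\bs s$ on $\{D=j\}$ is $t_j-\sum_{i\le j}\pi_it_i$, and it must be the same for all $j\le m$. Hence $t_j=(1-\pi_{j+1})t_{j+1}$ for $j<m$. In particular, $\pi_2t_2=t_2-t_1$, which does not depend on $y$. All the $t_j(y)$ therefore have the sign of this constant. Since
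\[
0=\bs r^\top\bx_1=\E\Big(\frac{1-\rho}\rho\sum_j\pi_jt_j\Big),
\]
they all vanish. Condition C1 gives $\bx_1=\bs0$, and so $\bx=\bs0$.

\emph{The variance as a second moment.} Now let $\bx=\bs V^{-1}\bs e$. The expressions for $x_2$ and $x_3$ give $\bx^\top\bs M\bx=0$. By \eqref{sigma} and \eqref{system},
\[
\sigma^2=\E(\xi^2/\rho)+2k\E(\xi/\rho)+(\Lambda-1)k^2+\bx_1^\top\bs C\bx_1=\E(\psi_0^2),
\]
where $\psi_0=\Delta(\xi+k)/\rho-k+\bx_1^\top\bs s_c$. The last equality uses $\E(\bs s_c\mid Y,\Delta)=\bs0$.

\emph{Minimality.} Let $\mathcal G$ be the set of square-integrable $\psi(Y,D)$ that are constant on $\{\Delta=0\}$ and satisfy $\E(\psi\mid Y)=\xi$ and $\E(\psi\bs s)=\bs0$. These are the observed-data gradients of $\theta(F)$. Since $\E(\Delta\bs s\mid Y)=\dot{\bs\rho}$, the first equation in \eqref{system} shows that $\psi_0\in\mathcal G$.

Take $\psi\in\mathcal G$, put $\chi=\psi-\psi_0$, and let $\chi_0$ be the value of $\chi$ on $\{\Delta=0\}$. On that event, $\bs s=-\dot{\bs\rho}/(1-\rho)$. From $\E(\chi\mid Y)=0$ and $\E(\chi\bs s)=\bs0$ we obtain
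\[
\E(\Delta\chi\mid Y)=-(1-\rho)\chi_0,\qquad \E(\Delta\chi\bs s)=\chi_0\E(\dot{\bs\rho}),\qquad \E(\chi\bs s_c)=\chi_0\bs r .
\]
By the second equation in \eqref{system},
\[
\E(\chi\psi_0)=\chi_0\{\bs r^\top\bx_1-\E(\xi/\rho)-(\Lambda-1)k\}=0 .
\]
Hence $\sigma^2=\min_{\psi\in\mathcal G}\E(\psi^2)$.

Every square-integrable $\psi$ with $\E(\psi\mid Y)=\xi$ can be written as $\xi+\sum_jb_j(Y)W_j$ with $b_j\in L^2(F)$. Its second moment is $\sigma_0^2+\E(\sum_jb_j^2\pi_jU_j)$. Because $W_j=-\pi_j$ on $\{\Delta=0\}$, it belongs to $\mathcal G$ exactly when \eqref{constraints} holds. \qed

\subsection{Proof of Theorem~\ref{thm1}}

Write $J=J(\bp)$, $c=S(\bp)/A(\bp)$ and $z_j=p_j(1-cu_j)$. Then
\begin{equation}
\label{z}
\sum_jz_j=0,\qquad \sum_j\frac{z_j}{u_j}=J .
\end{equation}

(a) The factor $1-cu_j$ increases with $j$. Let $j_0$ be the first index with $z_{j_0}\ge0$. For any nondecreasing sequence $(x_j)$,
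\begin{equation}
\label{monotone}
\sum_jz_jx_j=\sum_jz_j(x_j-x_{j_0})\ge0 .
\end{equation}
Since $\pi_j(y)\ge p_j$, the ratio $u_j/U_j(y)$ is at least one and is nondecreasing in $j$. Consequently $1/U_j-1/u_j=u_j^{-1}(u_j/U_j-1)$ is also nondecreasing in $j$. Define $T(y)=\sum_jz_j/U_j(y)$. By \eqref{z} and two applications of \eqref{monotone}, we have $T\ge J>0$ and
\begin{equation}
\label{T}
\sum_j\frac{z_j^2}{\pi_jU_j}\le\sum_j\frac{z_j^2}{p_jU_j}=T-c\sum_jz_j\frac{u_j}{U_j}\le T .
\end{equation}
Choose
\[
k=\frac{\E(\xi/T)}{\E(1/T)},\qquad b_j=\frac{\xi-k}{T}\cdot\frac{z_j}{\pi_jU_j}.
\]
Then $\sum_jb_j\pi_j=\xi-k$, $\E(b_j\pi_jU_j)=z_j\E\{(\xi-k)/T\}=0$ and $\sum_jb_j\pi_jU_j=0$. Thus \eqref{constraints} holds. The constant $k$ minimizes $\E\{(\xi-k)^2/T\}$, so Lemma~\ref{lem1} and \eqref{T} give
\[
\sigma^2-\sigma_0^2\le\E\{(\xi-k)^2/T\}\le\E(\xi^2/T)\le\sigma_0^2/J .
\]

(b) The second constraint in \eqref{constraints} now says that $\E(b_j)=0$, so the constant in the first is zero. Write $b_j=b_{j1}+b_{j2}$, where $b_{j1}\in\cQ$ and $b_{j2}$ is orthogonal to $\cQ$ and to the constants. The objective in \eqref{variational} splits into two sums, and the constraints become
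\[
\sum_jb_{j1}p_j=\xi_1,\qquad \sum_jb_{j1}p_ju_j=0,\qquad \sum_jb_{j2}p_j=\xi_2 .
\]
The first two imply $\xi_1=\sum_jb_{j1}p_j(1-cu_j)$. With $O=\sum_jp_j/u_j=\eta(\bp)/\{1-\eta(\bp)\}$, the Cauchy--Schwarz inequality gives
\[
\sum_jb_{j1}^2p_ju_j\ge\xi_1^2/J,\qquad \sum_jb_{j2}^2p_ju_j\ge\xi_2^2/O .
\]
Equality holds for $b_{j1}=\xi_1(1-cu_j)/(Ju_j)$ and $b_{j2}=\xi_2/(Ou_j)$, which are feasible by \eqref{z}. Hence $\sigma^2=(1+1/J)\E(\xi_1^2)+(1+1/O)\E(\xi_2^2)$, and $1+1/O=1/\eta(\bp)$.

(c) By C1 there are interior points $y_1<y_2$ of $\cY$ with $q_1(y_1)\ne q_1(y_2)$. Let $G_s$ put mass $s$ at $y_1$ and mass $1-s$ at $y_2$. For $0<s<1$, any function that takes different values at these two points has squared correlation one with $q_1$ under $G_s$.

For the quantile, put $y_0=(y_1+y_2)/2$. Choose $F_n\in\cF$ converging weakly to $G_\tau$, with $F_n(y_0)=\tau$. Under $F_n$, the function $\xi$ is proportional to $\tau-I(y\le y_0)$. Its squared correlation with $q_1$ tends to one, and hence so does $R^2(F_n)$.

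For the Theil and Gini indices, C3 and \eqref{xi} define $\theta$ and $\xi$ at $G_s$ as well. Differentiation gives $d\theta(G_s)/ds=\xi(y_1)-\xi(y_2)$. Since $\theta(G_0)=0<\theta(G_{1/2})$, this derivative is nonzero for some $s\in(0,1)$. Choose $F_n\in\cF$ converging weakly to that $G_s$. By \eqref{xi}, the influence functions converge uniformly on $\cY$ to the continuous influence function at $G_s$. Again $R^2(F_n)\to1$. \qed

\subsection{Proofs of Theorem~\ref{thm2} and Corollary~\ref{cor1}}

Denote the left side of \eqref{root} by $\Phi(v)$. We have $\Phi(u)=-2(1-u+u\log u)<0$ and $\Phi(1)=\eta^2>0$. Moreover,
\[
\Phi'(v)=(1-u^2/v^2)+(1-u/v)-\log v>0\qquad\text{on }(u,1).
\]
The root therefore exists and is unique. Put
\[
S_*=1-u/v-\log v,\qquad A_*=1-v+u(1-u/v).
\]
Equation \eqref{root} says that $(u+v)S_*=2A_*$. Hence $c_*=S_*/A_*$ and $J_*=\eta/u-S_*^2/A_*$.

(a) If $\eta(\bp)\le\eta$ and $u_j\le s\le u_{j-1}$, then $u\le u_j\le s$. By convexity,
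\[
(1-c_*u_j)^2\le G(s):=\max\{(1-c_*u)^2,\,(1-c_*s)^2\}.
\]
Since $p_j/u_j=\int_{u_j}^{u_{j-1}}s^{-2}\,ds$, summation over $j$ gives $J(\bp;c_*)\le\int_u^1G(s)s^{-2}\,ds$. The identity
\[
(1-c_*s)^2-(1-c_*u)^2=c_*^2(s-u)(s-v)
\]
shows that the maximum in $G$ switches at $s=v$. Therefore
\begin{equation}
\label{integral}
\int_u^1\frac{G(s)}{s^2}\,ds=(1-c_*u)^2\Big(\frac1u-\frac1v\Big)+\int_v^1\Big(\frac1s-c_*\Big)^2ds
=\frac\eta u-2c_*S_*+c_*^2A_*=J_* .
\end{equation}
This also shows that $J_*>0$. The bound on $K$ follows from $J(\bp)\le J(\bp;c_*)$.

(b) For $\bp^{(m)}$ we have $u_{m-1}=v$ and $u_m=u$. As $m\to\infty$,
\[
S(\bp^{(m)})=(m-1)p_1+p_m\to S_*,\qquad A(\bp^{(m)})=(1-p_1)(1-v)+up_m\to A_* .
\]
By \eqref{JK}, $J(\bp^{(m)})\to J_*$.

(c) With $c=2/(2-\eta)$, we have $|1-cs|\le\eta/(2-\eta)$ on $[u,1]$. By \eqref{Jc}, $J(\bp^{(m)})\le\eta^3/\{u(2-\eta)^2\}$, and the first claim follows from (b).

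For the limits, write $v=1-a\eta$ with $a\in(0,1)$. A Taylor expansion gives $\Phi(v)=\eta^2\{(1-a)^2-a\}+O(\eta^3)$, uniformly in $a$. Thus $a\to a_0=(3-\sqrt5)/2$, and $(v-u)/\eta\to1-a_0=1/\phi$. Substitute $s=1-\eta t$ in \eqref{integral}, and note that $1/c_*=1-\eta(1+a)/2$. This gives
\[
\frac{J_*}{\eta^3}\to\int_0^1\max\Big\{\Big(\frac{1-a_0}2\Big)^2,\Big(t-\frac{1+a_0}2\Big)^2\Big\}\,dt=\frac{(1+a_0)^3+5(1-a_0)^3}{24}.
\]
Since $1+a_0=\sqrt5/\phi$, the right side equals $5(\sqrt5+1)/(24\phi^3)=5/(12\phi^2)$. \qed

\medskip
To prove Corollary~\ref{cor1}, let $g$ be the projection of $\xi$ on $\widetilde\cQ$, and let $(b_j)$ attain the minimum in Lemma~\ref{lem1}. The function $g$ has mean zero, and $g/w$ is a linear combination of $1$ and the components of $\bq$. By \eqref{constraints},
\[
\E(g^2)=\E(g\xi)=\E\Big\{g\sum_jb_j\pi_j(1-U_j/w)\Big\}.
\]
By the definition of $w$ and Theorem~\ref{thm2}(a),
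\[
\sum_j\frac{\pi_j}{U_j}(1-U_j/w)^2=J\{\bs\pi(Y)\}\le J_* .
\]
The Cauchy--Schwarz inequality now gives $\{\E(g^2)\}^2\le(\sigma^2-\sigma_0^2)J_*\E(g^2)$. Since $\E(g^2)=\widetilde R^2\sigma_0^2$ and $\sigma^2\ge\sigma_0^2$, the corollary follows. \qed

\subsection{Proof of Proposition~\ref{prop1}}

Put $\ell=-\log(1-\eta)$, and abbreviate $S(\bp)$ and $A(\bp)$ to $S$ and $A$. The inequality $x\le\sinh x$ for $x\ge0$ implies $-\log(1-p_j)\le p_j(1-p_j)^{-1/2}$. By the Cauchy--Schwarz inequality,
\[
\ell^2\le S\sum_j\frac{p_j}{1-p_j}.
\]
For a nonincreasing schedule, the sequences $u_j$ and $(1-p_j)^{-1}$ are both nonincreasing. Chebyshev's sum inequality with weights $p_j$ gives
\[
A\sum_j\frac{p_j}{1-p_j}\le S\sum_j\frac{p_ju_j}{1-p_j}=S\eta .
\]
Hence $S^2/A\ge\ell^2/\eta$, which means that $K(\bp)\ge\kappa_\downarrow(\eta)$. For $m$ equal strengths, $S\to\ell$ and $A\to\eta$ as $m\to\infty$. The bound is therefore the infimum.

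For the schedule $(p,3p)$, we have $0<p<1/3$ and
\[
\eta=p(4-3p),\qquad S=4p,\qquad A=p(1-p)(4-9p).
\]
The formula for $K(p,3p)$ follows from \eqref{JK}. The strict inequality is equivalent to $(\ell/S)^2>\eta/A$. To prove this, we compare the series
\[
\frac\ell S=\sum_{n\ge0}\frac{1+3^{n+1}}{4(n+1)}\,p^n,\qquad
\frac\eta A=\sum_{n\ge0}\Big\{\frac65\Big(\frac94\Big)^n-\frac15\Big\}p^n .
\]
The first four coefficients of $(\ell/S)^2$ are $1$, $5/2$, $299/48$ and $193/12$. Those of $\eta/A$ are $1$, $5/2$, $47/8$ and $431/32$. For $n\ge4$, the coefficient of $p^n$ in $(\ell/S)^2$ exceeds
\[
\frac{3^{n+2}}{16}\sum_{i=0}^n\frac1{(i+1)(n+1-i)}=\Big(\frac94\Big)^n\cdot\frac{9\,(4/3)^n}{8(n+2)}\sum_{i=1}^{n+1}\frac1i .
\]
The factor multiplying $(9/4)^n$ is increasing for $n\ge4$, and at $n=4$ it exceeds $1.35>6/5$. Thus the coefficients agree for $n\le1$, and those of $(\ell/S)^2$ are strictly larger for $n\ge2$.

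The two limits follow from $p\sim\eta/4$ and $\ell^2=\eta^2+\eta^3+11\eta^4/12+O(\eta^5)$. \qed

\subsection{Proof of Theorem~\ref{thm3}}

We prove the lower bounds together. For (a) and (b), let $\mathcal D$ contain all schedules with $\eta(\bp)\le\eta$, and put $(c,J)=(c_*,J_*)$. For (c), let $\mathcal D=\{\bp\}$, $\eta=\eta(\bp)$, $c=S(\bp)/A(\bp)$ and $J=J(\bp)$. In either case,
\begin{equation}
\label{certificate}
\eta(\bp)\le\eta\quad\text{and}\quad J(\bp;c)\le J\qquad\text{for all }\bp\in\mathcal D .
\end{equation}
Fix $F\in\cF$ and $\epsilon>0$, and define
\[
B=(1+1/J)\E(\xi_1^2)+\E(\xi_2^2)/\eta .
\]
In Steps 1--4 we show that every procedure under consideration satisfies
\begin{equation}
\label{goal}
\sup_{P=(\tilde F,\gamma)\in\cP_\epsilon(F)}\frac{\mathcal V(P)}{\sigma_0^2(\tilde F)}\ge\frac B{\sigma_0^2(F)} .
\end{equation}

\emph{Step 1: a submodel.} Put
\[
g_0=(1+1/J)\xi_1+\xi_2/\eta,\qquad h=-c\,\xi_1/J ,
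\]
so that $\E(\xi g_0)=B$. Fix $0<\varepsilon<B/\sigma_0$. Choose a continuously differentiable $g$ with $\E(g)=0$ and $\E\{(g-g_0)^2\}\le\varepsilon^2$. For small $\delta>0$ and $|t|\le\delta$, define $P_t=(F_t,\gamma_t)$ by
\[
f_t=(1+tg)f,\qquad \gamma_t=\delta\|h\|_\infty+th .
\]
Since $h\in\cQ$ and $\gamma_t\ge0$, these populations lie in $\cP_\epsilon(F)$ when $\delta$ is small enough.

The function $\vartheta(t)=\theta(F_t)$ is continuously differentiable near zero, with
\[
\vartheta'(0)=\E(\xi g)\ge B-\varepsilon\sigma_0>0 .
\]
For quantiles this follows from the implicit function theorem. The other two measures are smooth functions of polynomials in $t$. By \eqref{xi}, $\sigma_0^2(F_t)$ is continuous in $t$.

\emph{Step 2: information in one household.} Suppose that a household is called according to $\bp\in\mathcal D$. Let $\pi_{j,t}$ and $U_{j,t}$ be the functions $\pi_j$ and $U_j$ under $P_t$. The likelihood of the household's record is
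\begin{equation}
\label{household}
\mathcal L(t)=
\begin{cases}
f_t(y)\,\pi_{j,t}(y)\,U_{j-1,t}(y),&\text{if it reports $y$ at call $j$},\\[2pt]
\int U_{m,t}\,dF_t,&\text{if it does not respond}.
\end{cases}
\end{equation}
The respective scores are
\[
\frac g{1+tg}+h\Big(1-\sum_{i\le j}\pi_{i,t}\Big)
\qquad\text{and}\qquad
\frac{\int\{g/(1+tg)-h\sum_{i\le m}\pi_{i,t}\}U_{m,t}\,dF_t}{\int U_{m,t}\,dF_t}.
\]

First take $\delta=t=0$. With $S_j=p_1+\cdots+p_j$, the scores become $g+h(1-S_j)$ and $0$. If $g$ is replaced by $g_0$, the information is
\begin{equation}
\label{info0}
\frac{\eta(\bp)}{\eta^2}\E(\xi_2^2)+\frac{\E(\xi_1^2)}{J^2}\sum_jp_ju_{j-1}\{1+J-c(1-S_j)\}^2 .
\end{equation}
The variable $W=\sum_jW_j$ has mean zero and variance $A=A(\bp)$. It equals $1-S_j$ on $\{D=j\}$ for $j\le m$, and it equals $-S=-S(\bp)$ on $\{D=m+1\}$. The sum in \eqref{info0} is therefore
\begin{align*}
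\E\{(1+J-cW)^2\}-u_m(1+J+cS)^2
&\le(1+J)^2+c^2A-2(1+J+cS)+1/u_m\\
&=J^2+J(\bp;c)\le J^2+J .
\end{align*}
Here we used $u_mx^2\ge2x-1/u_m$, then \eqref{Jc}, and then \eqref{certificate}. So \eqref{info0} is at most $B$. By the triangle inequality in $L^2$, the information for $g$ itself is at most $(B^{1/2}+\varepsilon)^2$.

Now let $\delta>0$. We have $0\le\gamma_t\le2\delta\|h\|_\infty$, $\ \sum_jp_j\le-\log(1-\eta)$, and
\[
\pi_{j,t}=\frac{p_je^{\gamma_t}}{1+p_j(e^{\gamma_t}-1)},\qquad
U_{j,t}=u_j\prod_{i\le j}\{1+p_i(e^{\gamma_t}-1)\}^{-1}.
\]
It follows that
\[
\pi_{j,t}=p_j\{1+O(\delta)\},\qquad U_{j,t}=u_j\{1+O(\delta)\},\qquad \sum_{i\le j}\pi_{i,t}=S_j+O(\delta),
\]
uniformly in $y$, $j$, $|t|\le\delta$ and $\bp\in\mathcal D$. Thus \eqref{household} is $1+O(\delta)$ times its value at $\delta=t=0$. The scores are uniformly bounded and differ by $O(\delta)$ from their values there. The information under $P_t$ is consequently at most
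\[
\mathcal I_\delta=(B^{1/2}+\varepsilon)^2+C\delta ,
\]
where $C$ does not depend on $t$, on $\delta$, or on the schedule and its length. A household that is never called contributes no information.

\emph{Step 3: information in a protocol.} Condition on the seed, whose law does not depend on $t$. Every choice of the protocol is then a function of earlier outcomes. Integration over the incomes of the nonrespondents shows that the likelihood of the whole record is $\prod_{i=1}^N\mathcal L_i(t)$. Here $\mathcal L_i$ is \eqref{household} evaluated at the strengths used on household $i$, and it equals one if that household is never called. For fixed $N$, the first two derivatives of $\log\mathcal L_i$ are bounded. The Fisher information of the record is therefore
\[
-\sum_{i=1}^N\E_t\{\partial_t^2\log\mathcal L_i(t)\}.
\]

Generate the data from independent uniform variables $X_{ij}$, letting the $j$th call to household $i$ succeed when $X_{ij}$ is below its success probability. Fix $i$. Condition on the seed and on the incomes and uniform variables of all other households. Run the protocol as if every call to household $i$ failed, and record the strengths given to that household. The resulting list is empty or belongs to $\mathcal D$. It is determined by the conditioning variables, which are independent of $Y_i$ and $(X_{ij})_j$.

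The actual run agrees with this run until household $i$ responds, and household $i$ receives no calls afterwards. Conditionally, its record therefore has the law of a single household under a fixed schedule, with likelihood $\mathcal L_i$. By Step 2, the conditional expectation of $-\partial_t^2\log\mathcal L_i$ is at most $\mathcal I_\delta$. The information of the whole record is thus at most $N\mathcal I_\delta$.

\emph{Step 4: from information to risk.} Give $t$ the prior density
\[
\varpi(t)=\frac{15}{16\delta}\Big(1-\frac{t^2}{\delta^2}\Big)^2,\qquad |t|\le\delta ,
\]
which vanishes at the endpoints and has Fisher information $10/\delta^2$. Write $\overline\E$ for expectation over $t$ and the record. Take $\delta$ small enough that $a_\delta=\min_{|t|\le\delta}\vartheta'(t)>0$. Put
\[
Z=N^{1/2}\{T_N-\vartheta(t)\},\qquad Z_L=\max\{-L,\min(Z,L)\},\qquad r=\overline\E(Z_L^2)\le L^2 .
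\]
For a fixed record, $Z_L$ is Lipschitz in $t$, with derivative $-N^{1/2}\vartheta'(t)I(|Z|<L)$ almost everywhere. Integration by parts and Markov's inequality give
\[
\overline\E\Big[Z_L\,\partial_t\log\Big\{\varpi(t)\prod_i\mathcal L_i(t)\Big\}\Big]
=N^{1/2}\,\overline\E\{\vartheta'(t)I(|Z|<L)\}\ge N^{1/2}a_\delta(1-r/L^2).
\]
The score of the record has mean zero given $t$. By the Cauchy--Schwarz inequality and Step 3,
\[
r\,(N\mathcal I_\delta+10/\delta^2)\ge Na_\delta^2(1-r/L^2)^2\ge Na_\delta^2(1-2r/L^2).
\]
Hence, for every $N$,
\[
r\ge\Big\{\frac{\mathcal I_\delta+10/(N\delta^2)}{a_\delta^2}+\frac2{L^2}\Big\}^{-1}.
\]
The loss is bounded by $L^2$ and is nondecreasing in $L$. The reverse Fatou lemma therefore gives $\limsup_Nr\le\sup_{|t|\le\delta}\mathcal V(P_t)$. Letting $N\to\infty$ and then $L\to\infty$, we find that $\sup_{|t|\le\delta}\mathcal V(P_t)\ge a_\delta^2/\mathcal I_\delta$. Divide by $\max_{|t|\le\delta}\sigma_0^2(F_t)$ and let $\delta\to0$. The left side of \eqref{goal} is then at least
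\[
\frac{(B-\varepsilon\sigma_0)^2}{(B^{1/2}+\varepsilon)^2\,\sigma_0^2(F)} .
\]
Letting $\varepsilon\to0$ proves \eqref{goal}.

\emph{Step 5: conclusion.} Inequality \eqref{goal} is the lower bound in (b). Taking the supremum over $F$ and using Theorem~\ref{thm1}(c) gives the lower bounds in (a) and (c).

Under a fixed schedule $\bp$ of length $m\ge2$, the full-likelihood estimator has $\mathcal V(P)=\sigma^2$ for every $P\in\cP$. By Theorem~\ref{thm1}(a), this is at most $K(\bp)\sigma_0^2(F)$, which completes (c). Taking $\bp=\bp^{(m)}$ and using Theorem~\ref{thm2}(b) completes (a).

For the upper bound in (b), fix $m$ and use $\bp^{(m)}$. Let $\epsilon_n\to0$ and $P_n\in\cP_{\epsilon_n}(F)$. Along this sequence the densities and the functions $\pi_j$ converge uniformly, and the influence functions \eqref{xi} converge in $L^2(F)$. Every expectation in \eqref{sigma} therefore converges to its value at $(F,0)$, where $\bs V$ is nonsingular. By Theorem~\ref{thm1}(b),
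\[
\limsup_{\epsilon\downarrow0}\mathcal M_\eta\{\cP_\epsilon(F)\}\le\frac{1-R^2(F)}\eta+R^2(F)\,K(\bp^{(m)}).
\]
Letting $m\to\infty$ completes the proof. \qed

\end{document}
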